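# EXACT MINIMAXITY OF $L_1$-CONSTRAINED INTERACTIONS WITHOUT A DIMENSION REDUCTION MODEL

Claude

*Autonomous unpublished manuscript*

Sparse dimension reduction is usually justified by a model in which the response depends on a few linear combinations of the predictors. Zhou and He [*Ann. Statist.* **36** (2008) 1649–1668] combined an $L_1$-constrained correlation with variable filtering, and suggested that such directions remain useful when the model fails. In this paper, we determine exactly what can be achieved without the model. The predictors are Gaussian with an arbitrary unknown correlation matrix, and the only condition on the regression function is that its gradient has $L_1$-norm at most $t$. If $\log p\asymp n^{\xi}$ with $1/(k+1)<\xi<1/k$, the minimax prediction risk converges to $t^2/(k+1)$. The limit is attained by an $L_1$-constrained fit on the interactions of order at most $k$, which is a convex program of polynomial size. Filtering this fit down to $(\log p)^{k-1+o(1)}$ variables costs nothing, and no $o\{(\log p)^k\}$ linear combinations can do better in the worst case. The main step is a bound, with the sharp exponent and free of the covariance, on the $L_1$-norm of the interaction coefficients.

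**1. Introduction.** A regression on many variables is often made tractable by assuming that

$$y=f(x^T\beta_1,\ldots,x^T\beta_K,\epsilon) \tag{1}$$

for a small $K$, where $x\in\mathbb R^p$ and $\epsilon$ is independent of $x$. Sliced inverse regression [14] and the canonical correlation method [8] estimate the directions in (1). Their optimal rates for sparse directions are studied in [15] and [23]. The constrained canonical correlation ($C^3$) method of Zhou and He [25] bounds the $L_1$-norm of each direction and then filters out variables. Its authors emphasize that it needs no inverse covariance matrix, and express the belief that the directions are meaningful without (1).

This raises two questions. If the $L_1$ bound is all that is known, how much is lost by a constrained fit in comparison with the best nonparametric procedure? How many variables must the filter keep? The persistence theory of [10] compares a constrained fit with the best *linear* predictor, and so answers neither.

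For a nonlinear function, the natural form of the constraint is an $L_1$ bound on the gradient. With independent predictors, such a function is close to a function of boundedly many variables. This is shown by Austin [1], following Friedgut [7], and related estimation rates for monotone functions of binary variables are given in [2]. Approximation of Boolean functions by sparse polynomials is studied in [17] and [12], and mixed-norm inequalities are used to learn polynomials in [6]. All of these results rely on a product distribution. For general Gaussian vectors, [5] and [19] sparsify one particular function, the supremum. For Euclidean Lipschitz functions of a standard Gaussian vector, Bizeul and Klartag [3] obtain the minimax rate $\log p/\log n$, which vanishes only if $n$ exceeds every power of $p$.

In this paper, we answer both questions for Gaussian predictors with arbitrary correlation, and with exact constants. The minimax risk is a staircase whose steps are located at the powers of $\log p$, and an $L_1$-constrained fit on interactions attains every step. A staircase in the powers of $p$ is known for kernel methods [9]. The one found here is a limit for all estimators.

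The method and its minimaxity are presented in Section 2, and variable filtering in Section 3. The least favorable examples are described in Section 4. Section 5 contains concluding remarks, and the proofs are given in the Appendix.

**2. Constrained correlation with interactions.**

2.1. *The $L_1$ constraint revisited.* We write $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $L_1$ and maximum norms of a vector, and $\|\cdot\|_q$ for the $L_q$-norm of a random variable. Let

$$\mathcal F(t)=\{f:\ |f(x)-f(x')|\le t\,|x-x'|_\infty\ \text{ for all }x,x'\in\mathbb R^p\}.$$

A smooth $f$ belongs to $\mathcal F(t)$ exactly when $|\nabla f|_1\le t$ everywhere. For $f(x)=x^T\beta$, this is the constraint of [25]. The class contains $g(x^T\beta_1,\ldots,x^T\beta_K)$ for every $K$, provided that $|\nabla g|_1\le1$ and $|\beta_i|_1\le t$. It also contains the networks of any depth and width that have 1-Lipschitz activations and weights of $L_1$-norm at most 1 at each unit, multiplied by $t$.

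2.2. *Constrained interactions.* Let $\mathcal P_k(\tau)$ be the set of polynomials $\sum_\alpha\beta_\alpha x^\alpha$ of degree at most $k$ with $|\beta|_1\le\tau$. Given independent observations $(X_i,Y_i)$, $i\le n$, let $\hat f$ solve the following problem.

PROBLEM 1.

$$\text{Minimize}\quad\sum_{i=1}^n\{Y_i-P(X_i)\}^2,\qquad\text{subject to}\quad P\in\mathcal P_k(\tau).$$

Among the feasible polynomials whose fitted vectors have the same length, $\hat f$ has the largest inner product with the responses. After normalization, it therefore solves the first $C^3$ problem of [25], with the response untransformed, the mo nomials in place of $x$, and uncentered sample moments.

2.3. *Computational issues.* Problem 1 is a convex quadratic program with $\binom{p+k}{k}$ coefficients. For fixed $k$, its size is polynomial in $n$ and $p$. It involves no estimate of the covariance matrix or of its inverse.

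2.4. *Minimaxity.* Throughout, $p\to\infty$, the numbers $k$, $t>0$ and $\sigma>0$ are fixed, and

$$L=\log p,\qquad \ell=\log\log p.$$

We use the following conditions.

$A_1$: $x\sim N(0,\Sigma)$, where $\Sigma$ is any $p\times p$ correlation matrix, possibly singular.

$A_2$: $f\in\mathcal F(t)$ and $Ef(x)=0$.

$A_3$: $y=f(x)+\epsilon$, where $\epsilon\sim N(0,\sigma^2)$ is independent of $x$.

The risk of an estimate $\hat f$ is $E\|\hat f-f\|_2^2$, the norm being taken over a new $x$. Let $R(n,p)$ be the minimax risk over all $(\Sigma,f)$ satisfying $A_1$ and $A_2$. Put

$$\tau_k=t\,L^{(k-1)/2}\ell^{c_k},$$

where $c_k$ is the constant in Theorem 2 below.

THEOREM 1. *Assume $A_1$–$A_3$.*

(i) *Let $k\ge1$. If $\tau\ge\tau_k$ and $\tau^2L(\log n)^k/n\to0$, then the solution of Problem 1 satisfies*

$$\sup_{\Sigma,f}E\|\hat f-f\|_2^2\le\frac{t^2}{k+1}+o(1).$$

(ii) *Let $k\ge0$. If $n/L^{k+1}\to0$, then $R(n,p)\ge t^2/(k+1)-o(1)$, even if $\Sigma$ is known.*

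COROLLARY 1. *If $\log p\asymp n^\xi$ with $1/(k+1)<\xi<1/k$, then*

$$R(n,p)\longrightarrow\frac{t^2}{k+1}.$$

*The limit is attained by Problem 1 with $\tau=(n/L)^{1/2}(\log n)^{-k}$.*

The corollary is immediate from the theorem. For $1/2<\xi<1$, it says that no nonparametric procedure improves on the constrained *linear* fit in the worst case. For $1/3<\xi<1/2$, pairwise interactions lower the risk from $t^2/2$ to $t^2/3$, and again nothing does better. Theorem 1 also shows that $R(n,p)\to0$ if and only if $\log n/\log\log p\to\infty$.

Part (i) rests on the following approximation theorem.

THEOREM 2. *For each $k\ge1$, there are constants $c_k$ and $p_k$ with the following property. Assume $A_1$, $A_2$ and $p\ge p_k$, and let $f_{\le k}$ be the $L_2$ projection of $f(x)$ onto the polynomials of degree at most $k$. Then some $P\in\mathcal P_k(\tau_k)$ satisfies*

$$\|P-f_{\le k}\|_2\le\frac t\ell,\qquad \|P-f\|_2^2\le\frac{t^2}{k+1}+\frac{t^2}{\ell^2}.$$

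The exponent $(k-1)/2$ cannot be lowered, as shown in Section 3. To obtain it, we split the array of Hermite coefficients into pieces. In each piece, one index is confined to a subspace of dimension about $L$, whose typical vectors are short combinations of the predictors. That index can be removed at the price of a factor of about $\sqrt L$, and the last index is free.

**3. Variable filtering and final estimates.** Let $\hat\beta$ be the coefficient vector of $\hat f$. We filter it by the sampling method of Maurey [20]:

1. Draw $d$ monomials independently, choosing $x^\alpha$ with probability $|\hat\beta_\alpha|/|\hat\beta|_1$.
2. Let $\tilde f$ be the average of $|\hat\beta|_1\operatorname{sign}(\hat\beta_\alpha)x^\alpha$ over the $d$ draws.

If $\hat\beta=0$, we set $\tilde f=0$. The final estimate $\tilde f$ involves at most $kd$ variables.

THEOREM 3. *Let $k\ge1$.*

(i) *Under the conditions of Theorem 1(i), if $d/\tau^2\to\infty$, then the maximum risk of $\tilde f$ is at most $t^2/(k+1)+o(1)$. In particular, with $\tau=\tau_k$, it suffices to keep $L^{k-1+o(1)}$ variables.*

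(ii) *If $d/L^k\to0$, then there are $(\Sigma,f)$ satisfying $A_1$ and $A_2$ for which*

$$\inf_{B\in\mathbb R^{p\times d}}E\operatorname{Var}\{f(x)\mid B^Tx\}\ge\frac{t^2}{k+1}-o(1).$$

Thus the worst-case loss from a reduction to dimension $L^a$, with $k-1<a<k$, tends to $t^2/(k+1)$. It makes no difference whether we select variables or allow arbitrary directions chosen with knowledge of $f$.

The theorem also shows that Theorem 2 is sharp. Suppose that $k\ge2$, and that some $\tau=o(L^{(k-1)/2})$ gave a squared error below $t^2/k$ by a fixed margin, for all $(\Sigma,f)$. Sampling $d$ monomials, with $\tau^2\ll d\ll L^{k-1}$, would then contradict part (ii) for $k-1$.

The reduction extends from the conditional mean to the conditional distribution, so that model (1) holds approximately without being assumed.

COROLLARY 2. *Assume $A_1$, and let $y=f(x,\epsilon)$ take values in a fixed bounded interval, where $\epsilon$ is independent of $x$ and $f(\cdot,e)\in\mathcal F(t)$ for every $e$. For each $k\ge1$, there are a set $S$ of at most $L^{k-1+o(1)}$ variables, a function $g$ and, on an enlarged probability space, a variable $U$ independent of $x$, such that*

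$$E\{y-g(x_S,U)\}^2\le\frac{t^2}{k+1}+o(1).$$

**4. Examples.** Both lower bounds come from one random function. Let $z=(z_1,\ldots,z_s)$ be standard normal in $(\mathbb R^r)^s$. Let $W$ be an independent $r\times\cdots\times r$ array of order $s$ with independent $N(0,1)$ entries. Viewing $W$ as a multilinear form, put

$$\phi(W,z)=r^{-s/2}W(z_1,\ldots,z_s),$$

and let $\|W\|_{op}$ be the maximum of the form over unit vectors. Fix $\delta\in(0,1/2)$, and recall that the unit sphere of $\mathbb R^D$ has a $\delta$-net with at most $(3/\delta)^D$ points. If a construction yields fewer than $p$ variables, we repeat some of them.

4.1. *Example with an unknown interaction.* Take $s=k+1$ and $r=\lfloor L/\{s\log(3/\delta)\}\rfloor$. Let the predictors be $u^Tz$, where $u$ runs over a $\delta$-net of the sphere of $\mathbb R^{sr}$. Then

$$|x|_\infty\ge(1-\delta)|z|. \tag{2}$$

The function $\phi(W,\cdot)$ has variance near 1 and a gradient of typical length $\sqrt{k+1}$. It depends on $r^{k+1}\asymp L^{k+1}$ unknown parameters. This is the Euclidean problem of [3] in dimension of order $L$, arranged so that no constant is lost.

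4.2. *Example with a moving direction.* Take $s=k$ and $r=\lfloor L/\{2k\log(3k/\delta)\}\rfloor$, and make $W$ a part of the design. Let the predictors be

$$\{W(u_1,\ldots,u_k)+\sqrt k\,u_0^Tz\}/\sqrt{k+1}.$$

Here $u_1,\ldots,u_k$ run over a $(\delta/k)$-net of the sphere of $\mathbb R^r$, and $u_0$ runs over a $\delta$-net of the sphere of $\mathbb R^{kr}$. These variables are standardized, and

$$|x|_\infty\ge(1-\delta)\{\|W\|_{op}+\sqrt k\,|z|\}/\sqrt{k+1}. \tag{3}$$

The response will depend on $W$ through one direction, but that direction varies with $z$ over a space of dimension $r^k$.

**5. Conclusion.** With Gaussian predictors, an $L_1$ bound on the gradient is enough for dimension reduction, whatever the collinearity. Constrained fitting followed by filtering, applied to interactions, attains the exact minimax risk and uses the optimal power of $\log p$ as its number of variables.

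The results are asymptotic for fixed $k$, and we make no claim about small samples. They leave open the transitions where $n$ is within a power of $\log\log p$ of $(\log p)^k$. It would also be useful to weaken $A_1$, although some condition on the design is needed. On $\{-1,1\}^p$, every function bounded by $t$ extends to a member of $\mathcal F(t)$.

## APPENDIX

By rescaling, we take $t=1$. Write $x=\Sigma^{1/2}z$ with $z$ standard normal, so that $x_j=a_j^Tz$ for unit vectors $a_j$. Let $\mathcal A$ be the convex hull of $\{\pm a_j\}$. The function $F(z)=f(x)$ satisfies $|F(z)-F(z')|\le\max_j|a_j^T(z-z')|$, and hence $\nabla F\in\mathcal A$ almost everywhere. We use three standard facts.

(F1) See [11]. Let $J_s$ be the projection onto the Hermite polynomials of degree $s$. Then $\sum_s s\|J_sF\|_2^2=E|\nabla F|^2\le1$. For $|\theta|\le1$, the averaging operator $U_\theta g(z)=E_{z'}g(\theta z+\sqrt{1-\theta^2}z')$ multiplies $J_sg$ by $\theta^s$. A Gaussian polynomial of degree at most $m$ satisfies $\|g\|_q\le(q-1)^{m/2}\|g\|_2$ for $q\ge2$. Taking $q=1+L$ gives, for $p$ such polynomials,

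$$\Big\|\max_{j\le p}|g_j|\Big\|_2\le eL^{m/2}\max_{j\le p}\|g_j\|_2. \tag{4}$$

(F2) If two centered Gaussian vectors satisfy $\operatorname{Cov}(g)\preceq c^2\operatorname{Cov}(g')$, then $E\psi(g)^2\le c^2E\psi(g')^2$ for every seminorm $\psi$. This follows from Jensen's inequality.

(F3) See [24], Section 4.1. If an $n_1\times n_2$ matrix $V$ has centered jointly Gaussian entries, with $EVV^T\preceq vI$ and $EV^TV\preceq vI$, then $E\|V\|_{op}^2\le2v\log\{e(n_1+n_2)\}$.

Let $T\in\mathcal H_0\otimes\cdots\otimes\mathcal H_m$ be a tensor over Euclidean spaces, whose factors we call modes. We write $|T|$ for its Euclidean norm, and $T_{[i]}$ for its arrangement as a matrix with rows indexed by mode $i$. Let $z_0,\ldots,z_m$ be independent standard normal vectors in these spaces. Contracting every mode $h\ne i$ with $z_h$ gives a random vector $T_i(z)$. Contracting all modes except $i$ and $h$ gives a random matrix $T_{ih}(z)$. With $\|\cdot\|_*$ denoting the nuclear norm, define

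$$\nu_i(T)^2=\sum_{h\ne i}E\|T_{ih}(z)\|_*^2.$$

The first lemma is the key step. It was suggested by the existence of pendant pairs for symmetric submodular functions [22] and by the noncommutative Khintchine inequality [16].

LEMMA 1. *For each $m\ge1$, there is a constant $c(m)$ with the following property. Let $T,G\in\mathcal H_0\otimes\cdots\otimes\mathcal H_m$, where $\dim\mathcal H_i\le N$ for $i\ge1$ and $N\ge8$. Then, for $0<\eta<1$,*

$$|\langle T,G\rangle|\le\eta|T||G|+(\eta^{-1}\log N)^{c(m)}\sum_{i=1}^m\|G_{[i]}\|_{op}\,\nu_i(T).$$

PROOF. For $m=1$, this is the duality between the operator and nuclear norms. Let $m\ge2$, and let $C(\eta)$ be the factor in front of the sum for $m-1$. Normalize so that $|T|=|G|=1$, and put

$$b_i=\|G_{[i]}\|_{op},\qquad\delta=\eta/(6m),\qquad\omega^2=2\log(2eN^m).$$

*Step 1: Splitting $G$.* For a tensor $G'$ and $2\le i\le m$, arrange $G'$ as a matrix with rows indexed by the two modes $\{0,i\}$. Write $G'=G'^{+i}+G'^{-i}$, where $G'^{+i}$ collects the singular values exceeding $b_i$. Each part arises from $G'$ by an orthogonal projection acting on the modes $\{0,i\}$, and equally by one acting on the other modes. Therefore, passing to either part does not increase $\|G'_{[h]}\|_{op}$ for any $h$.

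Starting from $G'=G$, subtract $G'^{+i}$ whenever $|G'^{+i}|>\delta$ for some $i$. Each subtraction lowers $|G'|^2$ by $|G'^{+i}|^2$. We arrive at

$$G=\bar G+\sum_vG_v,\qquad\sum_v|G_v|\le\delta^{-1},$$

with at most $\delta^{-2}$ terms $G_v$, and with $|\bar G^{+i}|\le\delta$ for all $i\ge2$. Each of these tensors has operator norm at most $b_h$ in each mode $h\ge1$.

*Step 2: The subtracted terms.* Let $G_v=G'^{+i}$. Let $\mathcal R\subset\mathcal H_0\otimes\mathcal H_i$ be the span of its left singular vectors, and $\Pi$ the projection onto $\mathcal R$. The row Gram matrix of $G'$ dominates $b_i^2\Pi$. Taking the partial trace over mode 0 gives

$$b_i^2\operatorname{tr}_0\Pi\preceq G'_{[i]}G'^T_{[i]}\preceq b_i^2I.$$

In particular, $\dim\mathcal R\le N$. Let $V(z_0):\mathcal R\to\mathcal H_i$ be contraction with $z_0$. Then $EV^TV=I$ and $EVV^T=\operatorname{tr}_0\Pi\preceq I$, so $E\|V\|_{op}^2\le\omega^2$ by (F3). Moreover,

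$$w=E\{z_0\otimes V(z_0)w\}\qquad\text{for every }w\in\mathcal R. \tag{5}$$

Let $T'$ be the restriction of $T$ to $\mathcal R$ in the modes $\{0,i\}$, and regard $\mathcal R$ as its new mode 0. We claim that

$$\nu_h(T')\le\omega\,\nu_h(T)\qquad(h\ne0,i). \tag{6}$$

By (5), the matrix of $T'$ in the modes $h$ and $\mathcal R$ equals $E_{z_0}\{T_{hi}(z)V(z_0)\}$. By the Cauchy–Schwarz inequality, its nuclear norm has second moment at most $\omega^2E\|T_{hi}(z)\|_*^2$.

For another mode $h'\ne0,i$, the mode $\mathcal R$ is contracted with a standard normal $g\in\mathcal R$. By (5), the resulting matrix is the average over $z_0$ of $T_{hh'}(z)$, with $z_i$ replaced by $V(z_0)g$. Given $z_0$, this vector is Gaussian with covariance at most $\|V\|_{op}^2I$. Minkowski's inequality, (F2) and the Cauchy–Schwarz inequality bound the second moment of the nuclear norm by $\omega^2E\|T_{hh'}(z)\|_*^2$. This proves (6).

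Now $\langle T,G_v\rangle=\langle T',G_v\rangle$, and these tensors have one mode fewer. The induction hypothesis with accuracy $\eta\delta/3$ gives

$$\sum_v|\langle T,G_v\rangle|\le\eta/3+\delta^{-2}\omega\,C(\eta\delta/3)\sum_{h=1}^mb_h\nu_h(T).$$

*Step 3: The remainder.* Write $T(z_0)$ for contraction in mode 0 alone, so that $\langle T,\bar G\rangle=E\langle T(z_0),\bar G(z_0)\rangle$. For $i\ge2$, let $\xi_i$ be the operator norm of $\bar G^{-i}(z_0)_{[i]}$. The two variance matrices of this Gaussian matrix are Gram matrices of $\bar G^{-i}$, for the arrangements by $\{i\}$ and by $\{0,i\}$. Both have norm at most $b_i^2$, and hence $E\xi_i^2\le\omega^2b_i^2$ by (F3).

Let $P_i$ project onto the left singular vectors of $\bar G(z_0)_{[i]}$ with singular values exceeding $2\xi_i$. Then

$$|P_i\bar G(z_0)|\le\xi_i(\operatorname{rank}P_i)^{1/2}+|\bar G^{+i}(z_0)|\le\tfrac12|P_i\bar G(z_0)|+|\bar G^{+i}(z_0)|.$$

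Consequently, $\tilde G=\prod_{i\ge2}(I-P_i)\bar G(z_0)$ satisfies

$$\{E|\tilde G-\bar G(z_0)|^2\}^{1/2}\le2m\delta=\eta/3,\qquad\|\tilde G_{[i]}\|_{op}\le2\xi_i\quad(i\ge2).$$

Given $z_0$, apply the induction hypothesis to $T(z_0)$ and $\tilde G$, with mode 1 in the role of mode 0. Since $E\nu_i\{T(z_0)\}^2\le\nu_i(T)^2$, the Cauchy–Schwarz inequality yields

$$|\langle T,\bar G\rangle|\le2\eta/3+2\omega\,C(\eta/3)\sum_{i=2}^mb_i\nu_i(T).$$

Adding the two bounds gives a factor that is polynomial in $\eta^{-1}\log N$, as required. $\square$

We now take all modes to be $\mathbb R^p$. Put $\kappa=L^k$. Let $\Phi$ be the norm whose unit ball is the convex hull of $\mathcal A$ and the Euclidean ball of radius $1/\kappa$. Then $\Phi(v)\ge|v|$, and the dual norm is

$$\Phi^*(u)=\max\Big\{\max_j|a_j^Tu|,\ |u|/\kappa\Big\}.$$

For a matrix $A$ with $p$ rows and a standard normal $g$, put $\gamma(A)=\|\Phi(Ag)\|_2$. For a tensor $T$ with modes $0,\ldots,m$, put

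$$\chi(T)^2=\sum_{i=0}^mE\,\Phi\{T_i(z)\}^2,$$

so that $|T|\le\chi(T)$.

In the next two lemmas, $\eta=\ell^{-a}$ for an arbitrary fixed $a>0$, and $p\ge p_0(k,a)$. The symbol $\Lambda$ denotes a factor $\ell^c$, where $c$ depends only on $k$ and $a$ and may change between occurrences. By increasing $a$, we may replace a constant multiple of $\eta$ by $\eta$.

LEMMA 2. *Let $1\le m\le k-1$ and $\chi(T)\le1$. There are orthogonal projections $Q_1,\ldots,Q_m$, with $Q_i$ acting on mode $i$, such that*

$$\gamma(Q_i)\le\Lambda\sqrt L,\qquad\Big|\prod_{i=1}^m(I-Q_i)T\Big|\le\eta.$$

PROOF. Let $\gamma_i^*(G)=\sup\{\langle S,G\rangle:\gamma(S_{[i]})\le1\}$. We first show that

$$|\langle T,G\rangle|\le2\eta|G|+\Lambda\sum_{i=1}^m\gamma_i^*(G)\qquad\text{for every }G. \tag{7}$$

Take $|G|=1$ and $B=\lceil\log_2\kappa\rceil=O(\ell)$. For $0\le b<B$, let $P_{i,b}$ project onto the left singular vectors of $G_{[i]}$ with singular values in $(2^{-b-1},2^{-b}]$. Its rank is at most $4^B$. Let $P_{i,\infty}=I-\sum_bP_{i,b}$.

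The difference $G-\prod_i(I-P_{i,\infty})G$ is the sum of the $m$ tensors $G'=P_{i,\infty}\prod_{h<i}(I-P_{h,\infty})G$. The $i$th of these has $\|G'_{[i]}\|_{op}\le1/\kappa$. By (4),

$$|\langle T,G'\rangle|=|E\langle T_i(z),G'_i(z)\rangle|\le\|\Phi^*\{G_i'(z)\}\|_2\le(eL^{m/2}+1)/\kappa.$$

The total contribution of these tensors is at most $\eta$.

The rest of $G$ is the sum of the $B^m$ orthogonal pieces $G_{\mathbf b}=\prod_iP_{i,b_i}G$. Define $T_{\mathbf b}$ by the same projections. For any matrix $A$ with $p$ rows, (F2) gives

$$\|P_{i,b}A\|_*\le2^{b+1}\|G_{[i]}^TA\|_*=2^{b+1}\sup_{\|O\|_{op}\le1}\langle AO,G_{[i]}\rangle\le2^{b+1}\gamma_i^*(G)\gamma(A).$$

Take $A=T_{ih}(z)$, for which $E\gamma(A)^2=E\,\Phi\{T_i(z)\}^2\le1$. Projections in the other modes do not increase $\nu_i$, by (F2). Hence

$$\nu_i(T_{\mathbf b})\le\sqrt m\,2^{b_i+1}\gamma_i^*(G),\qquad\|(G_{\mathbf b})_{[i]}\|_{op}\le2^{-b_i}.$$

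Apply Lemma 1 to each pair $(T_{\mathbf b},G_{\mathbf b})$ with $N=4^B$. Summing over $\mathbf b$ and using $\sum|T_{\mathbf b}||G_{\mathbf b}|\le1$ proves (7).

The right side of (7) is the support function of a sum of compact convex sets. By separation,

$$T=S_0+\sum_{i=1}^mS_i,\qquad|S_0|\le2\eta,\qquad\gamma\{(S_i)_{[i]}\}\le\Lambda\quad(i\ge1).$$

Fix $i\ge1$, write $S=(S_i)_{[i]}$, and put $\mu=\eta^2/(\Lambda\sqrt L)$ with this value of $\Lambda$. Let $Q_i$ project onto the left singular vectors of $S$ with singular values exceeding $\mu$. Since $Q_i\preceq SS^T/\mu^2$, (F2) gives $\gamma(Q_i)\le\Lambda^2\sqrt L/\eta^2$.

The matrix $S'=(I-Q_i)S$ has $\|S'\|_{op}\le\mu$ and $|S'|\le\Lambda$. By (4),

$$|S'|^2=E\langle Sg,S'g\rangle\le\Lambda\|\Phi^*(S'g)\|_2\le\Lambda(e\mu\sqrt L+\Lambda/\kappa)\le4\eta^2.$$

Thus $|\prod_i(I-Q_i)T|\le2(m+1)\eta$. $\square$

LEMMA 3. *Let $0\le m\le k-1$, and let $\|G\|_\Phi$ be the maximum of $|G(v_0,\ldots,v_m)|$ over $\Phi(v_i)\le1$. Then*

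$$|\langle T,G\rangle|\le\chi(T)\{\eta|G|+\Lambda L^{m/2}\|G\|_\Phi\}.$$

PROOF. The case $m=0$ is trivial. For $m\ge1$, normalize so that $\chi(T)=1$, and take the projections of Lemma 2. Expanding their product gives

$$|\langle T,G\rangle|\le\eta|G|+\sum_{\emptyset\ne D\subset\{1,\ldots,m\}}\Big|\Big\langle\prod_{i\in D}Q_iT,\,G\Big\rangle\Big|.$$

Let $T^D$ and $G^D$ be obtained by contracting each mode $i\in D$ with $Q_iz_i$. The term for $D$ equals $|E\langle T^D,G^D\rangle|$. By (F2) and independence,

$$E\chi(T^D)^2\le1,\qquad E|G^D|^2\le|G|^2,\qquad E\|G^D\|_\Phi^2\le\|G\|_\Phi^2\prod_{i\in D}\gamma(Q_i)^2.$$

The induction hypothesis and the Cauchy–Schwarz inequality bound this term by

$$\eta|G|+\Lambda L^{(m-|D|)/2}(\Lambda\sqrt L)^{|D|}\|G\|_\Phi.$$

Summing over $D$ completes the proof. $\square$

PROOF OF THEOREM 2. Fix $1\le s\le k$. Let $\mathrm{He}_s(z)$ be the Hermite tensor of order $s$, and let $T=E\{F(z)\mathrm{He}_s(z)\}$. Then $J_sF=\langle T,\mathrm{He}_s(z)\rangle/s!$. We first show that

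$$\chi(T)\le\ell^k, \tag{8}$$

by a device from the theory of $K$-convexity ([21], Chapter 2).

Put $M=\lceil2\log_2\kappa\rceil$. Bernstein's inequality gives $|q'(0)|\le2M\max_{|\theta|\le1/2}|q(\theta)|$ for polynomials $q$ of degree at most $M$. By the Hahn–Banach theorem, there is a signed measure $\lambda$ on $[-1/2,1/2]$, of total variation at most $2M$, such that

$$\int\theta^j\,d\lambda=1_{\{j=1\}}\quad(0\le j\le M),\qquad\Big|\int\theta^j\,d\lambda\Big|\le M2^{-M}\le\frac1\kappa\quad(j>M).$$

For a mode $i$, consider the $\mathcal A$-valued function

$$v=E_{z_i}\nabla F\{(z_0+\cdots+z_{s-1})/\sqrt s\}.$$

By Gaussian integration by parts, its Hermite component of degree one in each $z_h$, $h\ne i$, is $s^{(1-s)/2}T_i(z)$. Apply $\int U_\theta\,d\lambda(\theta)$ to $v$ in each of these $s-1$ variables. The result takes values in $(2M)^{s-1}\mathcal A$. By (F1), it differs from that component by at most $1/\kappa$ in $L_2$. Therefore

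$$\|\Phi\{T_i(z)\}\|_2\le s^{(s-1)/2}\{(2M)^{s-1}+1\},$$

which proves (8) for large $p$.

Let $\|G\|_{\mathcal A}=\max|G(a_{j_1},\ldots,a_{j_s})|$. The form of the unit ball of $\Phi$ shows that $\|G\|_\Phi\le\|G\|_{\mathcal A}+|G|/\kappa$. Lemma 3 with $\eta=\ell^{-k-2}$, together with (8), now gives

$$|\langle T,G\rangle|\le2\ell^{-2}|G|+\Lambda L^{(s-1)/2}\|G\|_{\mathcal A}\qquad\text{for every }G.$$

By separation, $T$ is within $2\ell^{-2}$ of a combination of the tensors $a_{j_1}\otimes\cdots\otimes a_{j_s}$ whose coefficients have $L_1$-norm at most $\Lambda L^{(s-1)/2}$.

Pairing such a tensor with $\mathrm{He}_s(z)$ gives the Wick product of $x_{j_1},\ldots,x_{j_s}$. This is a sum of at most $s!$ monomials, with products of correlations, up to sign, as coefficients. It therefore lies in $\mathcal P_k(s!)$. Also, $\|\langle S,\mathrm{He}_s\rangle\|_2^2\le s!\,|S|^2$ for every $S$.

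Summing over $s$, we obtain $P\in\mathcal P_k(\Lambda L^{(k-1)/2})$ with $\|P-f_{\le k}\|_2\le2k\ell^{-2}\le1/\ell$. Finally, $f-f_{\le k}$ is orthogonal to $P-f_{\le k}$, and its squared norm is at most $1/(k+1)$ by (F1). $\square$

PROOF OF THEOREM 1(i). Here $C$ depends only on $k$ and $\sigma$. The assumptions imply $n\ge L^k$ for large $p$. Let $\mathbb P_n$ denote the sample average, and let $e_i$ be independent random signs.

By the inequality of arithmetic and geometric means,

$$\max_\alpha\sum_i(X_i^\alpha)^2\le n+\max_j\sum_iX_{ij}^{2k}.$$

The quantity $(\sum_iX_{ij}^{2k})^{1/(2k)}$ is a 1-Lipschitz function of a standard normal vector, with mean at most $Cn^{1/(2k)}$. Gaussian concentration and a union bound show that the right side above has expectation at most $C(n+L^k)\le Cn$. There are at most $(p+1)^k$ monomials. The sub-Gaussian maximal inequality for the signs therefore gives, for weights $w_i$ depending on the data,

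$$E\max_\alpha\Big|\frac1n\sum_ie_iw_iX_i^\alpha\Big|\le C\sqrt{\frac Ln}\,\Big\|\max_i|w_i|\Big\|_2,\qquad E\max_\alpha\Big|\frac1n\sum_ie_iX_i^\alpha\Big|^2\le\frac{CL}n. \tag{9}$$

Let $P^*$ be the $L_2$ projection of $f$ onto the convex set $\mathcal P_k(\tau)$. Put $h=\hat f-P^*$ and $w=y-P^*(x)$. Since $\|P^*\|_2\le\|f\|_2\le1$, (F1) and Gaussian concentration give $\|w\|_q\le Cq^{k/2}$ for $q\ge2$. Hence $\|\max_i|w_i|\|_2\le C(\log n)^{k/2}$. Define

$$Z=\max_\alpha|(\mathbb P_n-E)wx^\alpha|,\qquad Z'=\sup_{P\in\mathcal P_k(2\tau)}\big|(\mathbb P_n-E)|P|\big|.$$

We use symmetrization and (9). For $Z'$, we also use the contraction principle ([13], Theorem 4.12), which removes the absolute value from $P$ at the cost of a factor 2. The result is

$$EZ\le C\sqrt{L/n}\,(\log n)^{k/2},\qquad EZ'^2\le C\tau^2L/n.$$

The definitions of $\hat f$ and $P^*$ give $\mathbb P_nh^2\le2\mathbb P_nwh$ and $\langle f-P^*,h\rangle\le0$. Therefore

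$$\mathbb P_nh^2+2|\langle f-P^*,h\rangle|\le4\tau Z.$$

In the spirit of [18], only a lower bound on the sample norm is needed. Hölder's inequality and (F1) give $\|h\|_2\le3^k\|h\|_1$, so that

$$\|h\|_2\le3^k\{(\mathbb P_nh^2)^{1/2}+Z'\}.$$

Expanding $\|\hat f-f\|_2^2$ around $P^*$, we conclude that

$$E\|\hat f-f\|_2^2\le\|P^*-f\|_2^2+C\{\tau\sqrt{L/n}\,(\log n)^{k/2}+\tau^2L/n\}.$$

The last term tends to zero, and Theorem 2 bounds the first. $\square$

For the lower bounds, we need a globally Lipschitz version of the function $\phi$ of Section 4.

LEMMA 4. *Fix $s\ge1$ and $\delta>0$. For all large $r$, there is a function $\tilde\phi$ with $\|\tilde\phi-\phi\|_2\le\delta$ and*

$$|\tilde\phi(W,z)-\tilde\phi(W',z')|\le(1+\delta)\{\|W-W'\|_{op}+\sqrt s\,|z-z'|\}. \tag{10}$$

PROOF. Fix $M>0$. Let $\Omega$ be the set of $(W,z)$ such that $|\phi(W,z)|\le M$, $\prod_i(|z_i|/\sqrt r)\le1+\delta$, and

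$$|\phi(W,z+\Delta)-\phi(W,z)|\le(1+\delta)\sqrt s\,|\Delta|\qquad\text{whenever }|\Delta|\le2M.$$

Expand the difference multilinearly in $\Delta$. Given $z$, each coefficient array of order $j$ is a standard Gaussian array multiplied by $r^{-j/2}\{1+o_P(1)\}$. For $j=1$, this gives $|\nabla_z\phi|^2\to s$ in probability. For $j\ge2$, arranging the array as an $r\times r^{j-1}$ matrix shows that its operator norm is $O_P(r^{-1/2})$. Hence the second and third conditions hold with probability tending to 1.

For two points of $\Omega$, the function $\phi$ satisfies (10). This is clear if $|z-z'|>2M$. Otherwise, we change $z$ to $z'$ and then $W$ to $W'$.

Extend $\phi$ from $\Omega$ with the same Lipschitz bound by McShane's lemma, and truncate the extension at $\pm M$. Call the result $\tilde\phi$. Since $E\phi^4\le3^{s+1}$,

$$\limsup_{r\to\infty}\|\tilde\phi-\phi\|_2^2\le\limsup_{r\to\infty}2E\{(\phi^2+M^2)1_{\Omega^c}\}\le4\cdot3^{s+1}/M^2.$$

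It remains to take $M$ large. $\square$

PROOF OF THEOREM 1(ii). Use the design of Section 4.1, and put $\rho=(1-\delta)/\{(1+\delta)\sqrt{k+1}\}$. Define

$$f_W(x)=\rho\{\tilde\phi(W,z)-E_z\tilde\phi(W,z)\}.$$

By (2) and (10), this is 1-Lipschitz for $|\cdot|_\infty$ on the support of $x$. It therefore extends to a function satisfying $A_2$. Since $E_z\phi=0$, we also have $E\|f_W-\rho\phi(W,\cdot)\|_2^2\le\rho^2\delta^2$.

Give $W$ the standard normal prior. Comparing the law of the data with the one under $f=0$, and using $\|f_W\|_2\le1$, bounds the mutual information between $W$ and the data by $n/(2\sigma^2)$.

For any estimate $\hat f$, let $\rho\phi(\hat W,\cdot)$ be its projection onto the span of the functions $\phi(w,\cdot)$. Then

$$\|\hat f-\rho\phi(W,\cdot)\|_2\ge\rho\,r^{-s/2}|\hat W-W|.$$

The Gaussian rate distortion bound ([4], Chapter 10) states that $E|\hat W-W|^2\ge r^s\exp(-2\mathcal I/r^s)$ when the mutual information is $\mathcal I$. Hence

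$$R(n,p)^{1/2}\ge\rho\big[\exp\{-n/(2\sigma^2r^{k+1})\}-\delta\big].$$

As $r\asymp L$, the exponential tends to 1. Letting $\delta\to0$ completes the proof. $\square$

PROOF OF THEOREM 3. (i) Given the data, $\tilde f$ is an average of $d$ independent terms with mean $\hat f$. Hölder's inequality gives $\|x^\alpha\|_2^2\le(2k-1)!!$. Therefore

$$E\|\tilde f-f\|_2^2\le E\|\hat f-f\|_2^2+(2k-1)!!\,\tau^2/d, \tag{11}$$

and Theorem 1(i) applies.

(ii) Use the design of Section 4.2, with $\rho$ as above. By (3) and (10), $f(x)=\rho\{\tilde\phi(W,z)-E\tilde\phi\}$ extends to a function satisfying $A_2$.

For any $B$, the vector $B^Tx$ is a function of $z$ and $\Pi W$, where $\Pi$ is an orthogonal projection of rank at most $d$. Thus

$$E\operatorname{Var}(\phi\mid B^Tx)\ge r^{-k}E|(I-\Pi)(z_1\otimes\cdots\otimes z_k)|^2\ge1-d/r^k.$$

It follows that

$$[E\operatorname{Var}\{f(x)\mid B^Tx\}]^{1/2}\ge\rho\{(1-d/r^k)^{1/2}-\delta\}$$

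uniformly in $B$. Since $d/r^k\to0$ for each fixed $\delta$, we may let $\delta\to0$ slowly. $\square$

PROOF OF COROLLARY 2. Let $q(x,u)$ be the conditional $u$-quantile of $y$. Then $q(\cdot,u)\in\mathcal F(1)$, and we may write $y=q(x,U)$ with $U$ uniform and independent of $x$.

Divide $(0,1)$ into $N=\lceil\ell\rceil$ equal intervals, and let $\bar U$ be the midpoint of the one containing $U$. Since $q$ is bounded and monotone in $u$,

$$E\{q(x,U)-q(x,\bar U)\}^2=O(1/N).$$

For each midpoint $u$, apply Theorem 2 to $q(\cdot,u)-Eq(x,u)$. Then sample $d=\lceil\tau_k^2\ell\rceil$ monomials as in (11). Some realization of the draws, with the mean added back, approximates $q(\cdot,u)$ with squared error at most $1/(k+1)+o(1)$.

Let $g(\cdot,U)$ be the approximation for $\bar U$, and let $S$ collect the variables used for all the midpoints. Then $|S|\le kdN=L^{k-1+o(1)}$, and the triangle inequality gives the result. $\square$
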